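# Reconstruction from the Prime Spectrum in Dimension Three and Higher: Completions of Normal Excellent Local ℚ-Algebras, and Power Series Rings with Perfect Residue Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recent counterexample to Anderson's problem on quasi-complete rings compares the prime ideals of a local ring with those of its completion. We show that the ordered set of prime ideals can determine the completion outright. If $R$ and $S$ are excellent normal local domains of dimension at least three containing $\mathbb Q$, then every order isomorphism $\operatorname{Spec}R\to\operatorname{Spec}S$ comes from a unique isomorphism of completions. For these rings, quasi-completeness and weak quasi-completeness depend only on the spectrum. A second argument works in every characteristic. Let $R$ be a power series ring in at least two variables over a complete discrete valuation ring with perfect residue field, and let $S$ be a complete Cohen–Macaulay local UFD. Then every order isomorphism of their spectra comes from a ring isomorphism in characteristic zero, and from a finite purely inseparable map in characteristic $p$. In particular, $\mathbb Z_p[[x,y]]$ and $\mathbb F_p[[x,y,z]]$ have non-isomorphic spectra. Both theorems fail in dimension two.

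## 1 Introduction

A Noetherian local ring $(R,\mathfrak m)$ is *quasi-complete* if, for every decreasing sequence of ideals $A_n$ and every $k$, some $A_s$ lies in $\bigcap_nA_n+\mathfrak m^k$. It is *weakly quasi-complete* if this holds whenever $\bigcap_nA_n=0$. Complete rings are quasi-complete by Chevalley's lemma [4]. Ju et al. [11] answered a question of Anderson by constructing a weakly quasi-complete ring that is not quasi-complete. Their ring fails the stronger property because one of its prime ideals does not stay prime in the completion.

Both properties measure how much of $\widehat R$ is visible in the ideals of $R$. This suggests a more basic question: how much of $\widehat R$ is encoded in the inclusions between the prime ideals of $R$? For a local domain of dimension two, these inclusions record only a cardinal number. Dimension three is the first case in which more can be expected.

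We prove two reconstruction theorems that start in this dimension. The first recovers the completion of an excellent normal local domain containing $\mathbb Q$. It uses non-archimedean analysis to show that incidence detects tangency. The second treats power series rings with perfect residue field, in any characteristic. Purely inseparable maps destroy tangency, so this proof uses intersection numbers and Baire's theorem instead.

Section 2 reviews earlier work. Sections 3 and 4 state the theorems and outline their proofs, and Section 5 records what remains open. Complete proofs are in the appendices.

## 2 Related Work

### 2.1 Completions and prime spectra

Anderson [1] surveys quasi-completeness. Heitmann [7] and Jensen [10] construct local rings with a prescribed completion. Lee, Leer, Pilch and Yasufuku [16] construct a non-complete excellent local ring $A$ for which $\operatorname{Spec}\widehat A\to\operatorname{Spec}A$ is bijective. Much of the work on spectra as ordered sets concerns dimension two; see [21]. There the spectrum can forget even the characteristic, as Wiegand and Krauter [20] showed for projective planes over algebraic extensions of finite fields.

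### 2.2 Topological reconstruction

The closest results concern varieties. Kollár [14] recovers normal projective varieties of characteristic zero from their Zariski topology in dimension at least four, and in dimension three over finitely generated fields. Kollár, Lieblich, Olsson and Sawin [15] treat proper normal varieties of dimension at least two over uncountable algebraically closed fields of characteristic zero. Castle and O'Gorman [3] reach affine varieties and positive characteristic, also over uncountable algebraically closed fields. These theorems do not apply to local spectra, where a divisor determines its equation only up to an infinite-dimensional group of units.

We borrow two ideas from this literature. Testing an intersection by linking divisors on two subvarieties is due to Kollár [14]. Finishing with the fundamental theorem of projective geometry follows [15], which builds on work of Bogomolov and Tschinkel. Lemmas 13 and 14 are in the tradition of local Lefschetz theorems such as [2].

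## 3 Normal Local Rings Containing ℚ

### 3.1 The reconstruction problem

All rings are Noetherian, so order isomorphisms of spectra are the same as homeomorphisms. Call a ring **admissible** if it is an excellent normal local domain of dimension at least three containing $\mathbb Q$.

**Problem.** Does the spectrum of an admissible ring determine its completion?

**Theorem 1.** *Let $R,S$ be admissible and let $\varphi:\operatorname{Spec}R\to\operatorname{Spec}S$ be an order isomorphism.*

1. *The map $\varphi$ extends to an isomorphism of the lattices of ideals that preserves products and principal ideals.*
2. *There is a unique isomorphism $\sigma:\widehat R\to\widehat S$ with $\sigma(P\widehat R)=\varphi(P)\widehat S$ for all primes $P$.*

*In particular, if $R$ and $S$ are complete, then $\varphi$ comes from a unique isomorphism $R\cong S$.*

The dimension bound is sharp, since $\mathbb Q[[x,y]]$ and $\mathbb C[[x,y]]$ have isomorphic spectra. The last part of the next corollary shows that passing to completions is also necessary.

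**Corollary 2.** *For admissible rings, quasi-completeness and weak quasi-completeness depend only on the ordered set of primes. An admissible ring is quasi-complete if and only if its spectrum is isomorphic to that of a complete admissible ring. There is a non-complete admissible ring with the same spectrum as $\mathbb C[[x,y,z]]$.*

### 3.2 Overview of the proof

1. **Detect tangency.** Localize to dimension three. Over $k((t))$, curves become analytic points and surfaces become analytic curves. A function has the same logarithmic derivative along two tangent curves. Hence it cannot have a single zero very near the point of contact on one curve and no nearby zero on the other. For transversal curves, such functions can be produced by gluing.
2. **Recover the ideals.** Step 1 shows that $\varphi$ preserves intersection multiplicities with regular divisors. We deduce that it preserves principal divisors and ideal membership.
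3. **Recover the completion.** For a suitable three-generated ideal $I$, the module $I/\mathfrak m^NI$ is free over $R/\mathfrak m^N$. Its projective plane determines that ring.

## 4 Power Series Rings in Every Characteristic

### 4.1 Statement

**Theorem 3.** *Let $V$ be a complete discrete valuation ring with perfect residue field, and let $R=V[[x_1,\dots,x_n]]$ with $n\ge2$. Let $S$ be a complete Cohen–Macaulay local UFD, for example a complete regular local ring. Every order isomorphism $\varphi:\operatorname{Spec}R\to\operatorname{Spec}S$ is induced by a finite injective homomorphism $\tau:S\to R$.*

1. *If $R$ has characteristic zero, including mixed characteristic, then $\tau$ is an isomorphism, and it is the only isomorphism inducing $\varphi$.*
2. *If $R$ has characteristic $p$, then $R^q\subseteq\tau(S)$ for some power $q$ of $p$.*

Conversely, all such maps induce order isomorphisms. As $p$ varies, the rings $\mathbb Z_p[[x,y]]$ and $\mathbb F_p[[x,y,z]]$ therefore have pairwise non-isomorphic spectra. This contrasts with the projective planes of [20].

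### 4.2 Overview of the proof

Write $R=\Lambda[[y]]$. Let $F_a\in S$ be a prime element defining the image of the graph $y=a$.

1. **Linearity.** After normalization, the intersection multiplicities of the images of two graphs depend linearly on those of the graphs.
2. **Continuity.** By Baire's theorem and Chevalley's lemma, $F_a$ varies continuously, up to units, on some ball.
3. **Differentiation.** For $b$ in this ball, $\alpha\mapsto\lim_{N}F_{b+t^N\alpha}/F_{b+t^N}$ is a ring homomorphism $\Lambda\to S/F_bS$.
4. **Interpolation.** Up to Frobenius, these maps can be inverted and glued over infinitely many graphs.

## 5 Conclusion

From dimension three on, inclusions of prime ideals determine the completion of an excellent normal local domain containing $\mathbb Q$. They also determine power series rings over complete discrete valuation rings with perfect residue field. We do not prove a reconstruction theorem for general normal rings of residue characteristic $p$. The proof of Theorem 1 needs nonzero integers to be units, and the proof of Theorem 3 uses the product structure of $\Lambda[[y]]$. The proofs have not been formally verified.

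## Appendix A. Two Common Lemmas

A prime mark denotes the image under $\varphi$, extended linearly to Weil divisors. The maximal ideals of $R$ and $S$ are $\mathfrak m$ and $\mathfrak n$. Limits are taken in maximal-adic topologies.

By Artin–Rees, a submodule of a finite module carries the induced topology. In particular, in a local domain, $gh_N\to0$ with $g\ne0$ implies $h_N\to0$.

**Lemma 4.** *Let $(O,\mathfrak o)$ be a complete local domain, and let $(\mathfrak p_j)$ be a family of primes with zero intersection. For each $M$ there is a finite subfamily such that any sequence tending to zero modulo each of its members eventually lies in $\mathfrak o^M$.*

*Proof.* By Chevalley's lemma, some finite intersection $\mathfrak a$ of the $\mathfrak p_j$ lies in $\mathfrak o^M$. The module $O/\mathfrak a$ embeds in the corresponding finite product $\prod O/\mathfrak p_j$. ∎

**Lemma 5.** *Let $\sigma_1,\sigma_2:A\to B$ be homomorphisms to a local ring, with $\sigma_1(f)B=\sigma_2(f)B$ for all $f$. Suppose there are $x,y\in A$ such that every relation between $\sigma_1(x)$ and $\sigma_1(y)$ has coefficients in an ideal $\mathfrak a$. Then $\sigma_1\equiv\sigma_2\pmod{\mathfrak a}$.*

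*Proof.* Write $\sigma_2(x)=u\sigma_1(x)$, $\sigma_2(y)=v\sigma_1(y)$ and $\sigma_2(x+ry)=w_r\sigma_1(x+ry)$, with units $u,v,w_r$. Modulo $\mathfrak a$ we get $u\equiv w_r$ and $v\sigma_2(r)\equiv w_r\sigma_1(r)$. Taking $r=1$ gives $u\equiv v$, and the claim follows. ∎

## Appendix B. Mathematical Proof of Theorem 1

### Definitions and cited results

Let $(B,\mathfrak m)$ be admissible of dimension $d$, and put $X=\operatorname{Spec}B$. An element is *squarefree* if its divisor is reduced. A *general element* of an ideal $I\subseteq\mathfrak m$ is a $\mathbb Q$-linear combination of generators with coefficients in a suitable dense Zariski open set. It avoids any prescribed finite set of primes not containing $I$. We write $i_P$ for intersection multiplicity at a regular point $P$ of height two.

**Cited Result 6** (Flenner [5, §4]). *For general $a\in I$, the scheme $V(a)$ is regular outside $V(I)\cup\operatorname{Sing}X$.*

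**Cited Result 7** (Hironaka [9]; see [19]). *There is an ideal $J$ with $V(J)=\operatorname{Sing}X\cup\{\mathfrak m\}$ whose blow-up is regular, with closed fiber supported on a simple normal crossing divisor.*

**Cited Result 8** (Keeler [12, Theorems 1.4, 1.5]). *Let $Y$ be projective over $B$, with $\mathcal A$ ample. The group of numerical classes of line bundles is finitely generated. There is $n$ such that $H^q(Y,\mathcal N\otimes\mathcal A^j)=0$ for all $q>0$, all $j\ge n$ and all nef $\mathcal N$.*

**Cited Result 9** (Schenzel [18, §2.4]). *Let $M$ be a finite faithful module over a complete local domain of dimension $d\ge3$. The ideal $\prod_{i<d}\operatorname{Ann}H^i_{\mathfrak m}(M)$ defines the non-Cohen–Macaulay locus of $M$. It kills $((x,y)M:v)/(x,y)M$ whenever $x,y,v$ are part of a system of parameters.*

**Definition 10.** Effective divisors $H_1,H_2$ *agree on* a reduced divisor $Z$ if:

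- neither contains a component of $Z$;
- at every height-two point $P$ of $Z\cap(H_1\cup H_2)$, both $X$ and $Z$ are regular and $i_P(Z,H_1)=i_P(Z,H_2)$.

**Definition 11.** An ideal $\mathfrak c\subseteq\mathfrak m$ is a *conductor* for $M=\mathcal O(D)$ if the following holds for every height-two ideal $(x,y)$. Whenever $s\in M$ lies in $(x,y)M_P$ for all minimal primes $P$ of $(x,y)$, we have $\mathfrak cs\subseteq(x,y)M$.

### Lifting from a divisor

**Lemma 12.** *Each $M=\mathcal O(D)$ has a conductor $\mathfrak c(M)$ whose zero set is the non-Cohen–Macaulay locus of $M$ together with $\mathfrak m$. It has height at least three. The ideal $\mathfrak c(B)\mathcal O(D)\mathcal O(-D)$ is also a conductor for $M$.*

*Proof.* For $s$ as in Definition 11, there is $v$ with $vs\in(x,y)M$ and $x,y,v$ part of a system of parameters. Apply Cited Result 9 to $\widehat M$. By excellence, its non-Cohen–Macaulay locus is the preimage of that of $M$. So a power of the ideal of the stated closed set works, by faithful flatness. The height bound holds because $M$ is reflexive.

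For the last claim, multiply $s$ by $\mathcal O(-D)$, apply $\mathfrak c(B)$, and multiply by $\mathcal O(D)$. ∎

**Lemma 13.** *Let $c$ lie in a conductor for $M=\mathcal O(H_2-H_1)$, and let $z\in\mathfrak m$ with $zc$ squarefree. If $H_1,H_2$ agree on $\operatorname{div}(zc)$, then $H_1-H_2=\operatorname{div}q$ for a rational function $q$ that restricts to $1$ on each component of $\operatorname{div}z$.*

*Proof.* Choose $y\in\mathcal O(-H_1)\cap\mathfrak m$ vanishing on no component of $\operatorname{div}(zc)$. At a height-two prime $P\ni zc$, local equations of the $H_i$ satisfy $h_2=uh_1+zcg$, with $u$ a unit. Therefore
$$y=\frac{h_1}{h_2}\Bigl(uy+zcg\frac y{h_1}\Bigr)\in(y,zc)M_P.$$
Hence $cy=ym_1+zcm_2$ with $m_i\in M$. As $c$ and $y$ have no common component, $m_1=cq$ with $q\in M$. Thus $q=1-zm_2/y$ restricts to $1$ on $\operatorname{div}z$.

At a height-two prime containing $z$, the effective divisor $\operatorname{div}q+H_2-H_1$ has equation $qh_2/h_1\equiv u\pmod z$. So it contains no such prime, and it is zero by Krull's principal ideal theorem. ∎

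The next lemma makes the choice of $c$ independent of the divisors.

**Lemma 14.** *Given finitely many regular non-closed points of $X$, there are a reduced divisor $Z_0$ avoiding them and a squarefree $c$, with $\operatorname{Sing}X\subseteq V(c)\subseteq Z_0$, having the following property. If $H_1,H_2$ are Cartier on $X\setminus\{\mathfrak m\}$ and agree on $Z_0$, then $c$ lies in a conductor for $\mathcal O(H_2-H_1)$.*

*Proof.* Let $\pi:Y\to X$ be the blow-up in Cited Result 7. Put $\mathcal A=J\mathcal O_Y$, and let $E=\bigcup E_j$ be the reduced closed fiber. Choose very ample bundles $\mathcal A_i$, including $\mathcal A$, that span the numerical classes.

Take general members $T_i\in|\mathcal A_i|$. By Bertini's theorem on the strata of $E$, the divisor $E+\sum T_i$ has simple normal crossings. Each $T_i\cap E_j$ is connected and regular, hence irreducible. No component of $T_i$ or of $T_i\cap T_l$ lies over $V(J)$. Put $Z_i=\pi(T_i)$.

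*Numerical triviality.* Suppose that $H_1,H_2$ are Cartier off $\mathfrak m$ and agree on $\sum Z_i$. Let $D=H_2-H_1$, and let $D_Y$ be the closure of its pullback to $Y\setminus E$. A local equation of $D$ restricts to a unit in codimension one on $Z_i$, hence to a unit on its normalization. Therefore
$$D_Y|_{T_i}=\sum_ja_{ij}E_j|_{T_i}.$$
The generic points of $T_i\cap T_l$ are singular points of $\sum Z_i$, so they lie on neither $H_1$ nor $H_2$. Restricting to $T_i\cap T_l$, which meets every $E_j$, gives $a_{ij}=a_{lj}=:a_j$.

So $\mathcal N=\mathcal O_Y(D_Y-\sum a_jE_j)$ is trivial on every $T_i$. Since the $\mathcal A_i$ span,
$$\mathcal N\cdot\mathcal A^{d-2}\cdot E_j=\mathcal N^2\cdot\mathcal A^{d-3}\cdot E_j=0.$$
By the Hodge index theorem [13, p. 306], $\mathcal N$ is numerically trivial.

*A uniform conductor.* Take $n$ from Cited Result 8 and put $m=n+d(n+d)$. Coherent cohomology on $Y$ vanishes in degrees at least $d$. By Castelnuovo–Mumford regularity, $\mathcal G=\mathcal N\otimes\mathcal A^{n+d}$ is globally generated. Also $H^q(\mathcal A^m\otimes\mathcal G^{-q-1})=0$ for $q>0$. The Koszul complex of $\mathcal G$ then shows that
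$$H^0(\mathcal G)\otimes H^0(\mathcal A^m\otimes\mathcal G^{-1})\longrightarrow H^0(\mathcal A^m)$$
is surjective. Restricting to $X\setminus V(J)$ gives $J^m\subseteq\mathcal O(D)\mathcal O(-D)$.

Take $c$ general in $J^m\mathfrak c(B)$ and put $Z_0=\operatorname{div}c+\sum Z_i$. Lemma 12 finishes the proof. ∎

### The analytic obstruction

**Lemma 15.** *Suppose $d=3$. Let $Z_1\ne Z_2$ be prime divisors through a regular height-two point $P$, with $Z_1$ regular at $P$. Let $w\in P$ have order $e<i_P(Z_1,Z_2)$ on $Z_1$ at $P$, and let $t\in\mathfrak m\setminus P$. There is an infinite set of positive integers such that, for any two nonempty finite subsets $I_1,I_2$ of it with $\max I_1>\max I_2$, no effective divisor $H$ satisfies the equalities of sets*
$$H\cap Z_i=\bigcup_{N\in I_i}V(t^N+w)\cap Z_i\qquad(i=1,2).\tag{1}$$

*Proof.* We use the basic theory of Tate algebras [6].

*A chart.* Choose a system of parameters $t,x,y$ such that $x,y$ generate $PB_P$ and $x$ defines $Z_1$ at $P$. For a coefficient field $k$, the finite map $k[[t,x,y]]\to\widehat B$ is étale at a minimal prime of $P\widehat B$.

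Let $\mathbb K$ be a completed algebraic closure of $k((t))$. Nonzero integers have absolute value $1$ in $\mathbb K$. The ring $\mathbb K\{x,y\}$ of convergent power series is Henselian, so we obtain a map $\widehat B\to\mathbb K\{x,y\}$ with the origin lying over $P$. By finiteness, its image lies in the Tate algebra of a closed bidisc $\Delta$ of some radius $\varrho$. Shrinking $\Delta$, we arrange that:

- $\Delta$ maps into the regular locus of $X$;
- $Z_1$ and $Z_2$ pull back to $\{x=0\}$ and $\{z=0\}$, where $z$ defines $Z_2$ at $P$;
- $w(0,y)=cy^e(1+\eta(y))$, with $c\ne0$ and $|\eta|<1$.

By excellence and characteristic zero, $z$ is squarefree in $\mathbb K[[x,y]]$.

Suppose that $H$ satisfies (1). Then $P\notin H$. The Tate algebra is factorial, so $H$ pulls back to the divisor of a function $h$ with $h(0)=1$. Let $L$ be the coefficient of $y^e$ in $\log h(0,y)$.

*Upper bound.* Take convergent Puiseux parametrizations $\gamma_j(s)$ of the branches of $z=0$. There is $\delta>0$, depending only on $\max I_2$, such that $h\circ\gamma_j$ has no zeros for $|s|\le\delta$. Its coefficient of $s^l$ therefore has absolute value at most $\delta^{-l}$.

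The map $\mathbb K[[x,y]]/(z)\to\prod_j\mathbb K[[s]]$ is finite and injective. By Artin–Rees, the class of $h$ modulo $(x,z)$ is a fixed linear function of finitely many of these coefficients. This class determines $L$ polynomially, because $e<i_P(Z_1,Z_2)$. Hence $|L|\le C(\max I_2)$, for a function $C$ independent of $H$.

*Lower bound.* Write $h(0,y)=u(y)\prod_\alpha(1-y/\alpha)^{m_\alpha}$, with $u$ a unit. Then $L$ differs from $-e^{-1}\sum m_\alpha\alpha^{-e}$ by at most $\varrho^{-e}$ in absolute value.

A zero of $t^N+w(0,y)$ satisfies $\alpha^{-e}=-ct^{-N}(1+\eta(\alpha))$, and such zeros exist once $|c||t|^{-N}>\varrho^{-e}$. The zeros belonging to $N=\max I_1$ dominate the sum. They cannot cancel, since their total multiplicity is a positive integer. Thus $|L|=|c||t|^{-\max I_1}$.

For a sufficiently rapidly increasing set of integers, the two bounds are incompatible. ∎

### Preservation of multiplicities

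Let $\varphi$ be as in Theorem 1. Let $\Sigma$ be the finite set of height-two primes $P$ such that $R_P$ or $S_{P'}$ is singular.

**Proposition 16.** *Let $P\notin\Sigma$ have height two. Let $Z_1\ne Z_2$ and $Z_3$ be prime divisors through $P$, with $Z_1'$ regular at $P'$. If $I(Z_3)\subseteq I(Z_1)+I(Z_2)$ at $P$, then $I(Z_3')\subseteq I(Z_1')+I(Z_2')$ at $P'$.*

*Proof.* Localizing at a height-three prime containing $P$, assume $d=3$. Suppose that the conclusion fails. Then $i_{P'}(Z_1',Z_3')<i_{P'}(Z_1',Z_2')$.

Take $w_0$ general in $I(Z_3)\cap(I(Z_1)+I(Z_2))$. It is squarefree and defines $Z_3$ at $P$. Write $w_0=z_1+z_2$ with $z_i\in I(Z_i)$. Choose $Z_0$ by Lemma 14, avoiding $P$ and the generic points of $\operatorname{div}w_0$. Put $Z=Z_0+\operatorname{div}w_0$.

Choose $w\in I(Z')$ defining $Z_3'$ at $P'$. Choose $t\in\mathfrak n$ avoiding $P'$, the generic points of $Z'$, and the images of the height-two singular points of $Z$ and of $\operatorname{Spec}R$. Put
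$$G_N=\varphi^{-1}\operatorname{div}(t^N+w).$$
All $G_N$ meet $Z$ in the same finite set of curves. Since $Z$ contains the singular locus, each $G_N$ is Cartier off $\mathfrak m$.

Let $N$ run through the set given by Lemma 15 on $S$. The vectors of multiplicities of the $G_N$ on $Z$ satisfy a nontrivial integer relation. Separating its positive and negative terms gives disjoint nonempty sets $I_1,I_2$, and positive combinations $H_i$ of the $G_N$ with $N\in I_i$, that agree on $Z$. Label them so that $\max I_1>\max I_2$.

Lemmas 13 and 14 give $q$ with $\operatorname{div}q=H_1-H_2$ and $q-1=w_0m$ for some $m\in\mathcal O(H_2)$. Put
$$s=q-z_1m=1+z_2m,\qquad H=\operatorname{div}s+H_2\ge0.$$
Since $\mathcal O(H_2)$ is invertible off $\mathfrak m$, we have $H\cap Z_i=H_i\cap Z_i$ for $i=1,2$. Then $H'$ contradicts Lemma 15. ∎

**Corollary 17.** *Let $P\notin\Sigma$ have height two. A prime divisor $Z$ through $P$ is regular at $P$ if and only if $Z'$ is regular at $P'$. In that case $i_P(Z,H)=i_{P'}(Z',H')$ for every prime divisor $H\ne Z$.*

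*Proof.* Suppose that $Z$ is regular at $P$. Choose prime divisors $Y_1',Y_2'\ne Z'$ that are regular and transversal at $P'$, labelled so that $i_P(Z,Y_1)\le i_P(Z,Y_2)$. Then $I(Y_2)\subseteq I(Y_1)+I(Z)$ at $P$. By Proposition 16, $I(Y_1')+I(Z')$ generates the maximal ideal at $P'$. So $Z'$ is regular there. The converse follows by symmetry.

Now apply Proposition 16 to $\varphi$ and to $\varphi^{-1}$. The functions $i_P(Z,H)$ and $i_{P'}(Z',H')$ order the prime divisors through $P$ in the same way. Both take every positive integer value, so they are equal. ∎

In particular, $\varphi$ preserves agreement on $Z$, provided the height-two points involved are outside $\Sigma$.

### Preservation of principal divisors

**Proposition 18.** *The map $\varphi$ takes principal divisors to principal divisors.*

*Proof.* We use induction on $d$. Write $[f]$ for the class of $(\operatorname{div}f)'$. If $f$ avoids $\Sigma$, this divisor is Cartier off $\mathfrak n$. This follows from regularity at its points of height at most two, and from the induction hypothesis at the others.

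On $S$, take $Z_0$ from Lemma 14 and a general $z_0\in\mathfrak n$. Put $Z_1'=Z_0+\operatorname{div}z_0$. Let $0\ne f\in R$ vanish on $Z_1$ and on $\Sigma$. Every rational function is a quotient of two such elements, so it suffices to prove $[f]=0$.

Put $D=(\operatorname{div}f)'$ and $Z_2'=\operatorname{div}(c_1z_1)$, with $c_1\in\mathfrak c(\mathcal O(D))$ and $z_1\in\mathfrak n$ general. Then $Z_2$ avoids $\Sigma$ and the height-two singular points of $Z_1$. It has no component in $V(f)$, and it is regular at the height-two points of $Z_2\cap V(f)$. Take $z\in I(Z_2)$ general.

The elements $f+z$ and $f^2+z$ avoid $\Sigma$, and their divisors agree on $Z_1$. Corollary 17 and Lemmas 13 and 14 give $[f+z]=[f^2+z]$.

The divisors of $f(f^2+z)$ and $f^2(f+z)$ agree on $Z_2$, so their images agree on $Z_2'$. By the previous equality, the second image minus the first is linearly equivalent to $D$. Lemma 13, applied with $c_1$, shows that $D$ is principal. ∎

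For $0\ne f\in R$, let $f'\in S$ be an equation of $(\operatorname{div}f)'$, and put $0'=0$. Up to units, this is a multiplicative bijection.

### Recovery of the ideal lattice

Say that $f$ is *clear of* a reduced divisor $Z$ if it avoids the generic points of $Z$, the height-two singular points of $Z$, and $\Sigma\cap Z$. We make two observations.

**(a)** *Suppose that $gc$ is squarefree, $c'\in\mathfrak c(S)$, and $f$ is clear of $\operatorname{div}(gc)$. Then $h\in(f,gc)$ implies $h'\in(f',g')$.*

Indeed, by Corollary 17, $h'$ lies in $(f',g'c')$ at each minimal prime of that ideal. Thus $c'h'=af'+bg'c'$. As $c'$ and $f'$ have no common component, $c'$ divides $a$, and we can cancel it.

**(b)** *Given $N$ and finitely many nonzero $u\in R$, there is $\varepsilon\in\mathfrak m$, avoiding any prescribed finite set of primes of height at most two, such that*
$$(u+\lambda\varepsilon)'S+\mathfrak n^N=u'S+\mathfrak n^N\qquad(\lambda\in\mathbb Q).$$

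Take $\varepsilon=\varepsilon_1\varepsilon_2$, with $\varepsilon_1'\in\mathfrak n^N$ and $\varepsilon_2'\in\mathfrak c(S)$ general. Both $u$ and $u+\lambda\varepsilon$ are clear of $\operatorname{div}\varepsilon$, so (a) applies in both directions.

**Proposition 19.** *If $h=f+g$, then $h'\in(f',g')$.*

*Proof.* We may assume that $f,g,h$ are nonzero nonunits.

Suppose first that $g$ is squarefree. Take $c'\in\mathfrak c(S)$ general. Apply (b) to $fc$ and $hc$, choosing $\varepsilon$ and $\lambda$ so that $fc+\lambda\varepsilon$ is clear of $\operatorname{div}(gc)$. By (a),
$$(hc+\lambda\varepsilon)'\in((fc+\lambda\varepsilon)',g').$$
Hence $h'c'\in(f'c',g')+\mathfrak n^N$ for every $N$, and so $h'c'=af'c'+bg'$. As before, $c'$ divides $b$, and we cancel it.

For arbitrary $g$, apply (b) to $g$ and $h$, with $\varepsilon$ having no component in common with $g$. For general $\lambda$, the element $g+\lambda\varepsilon$ is squarefree. The first case gives $h'\in(f',g')+\mathfrak n^N$ for every $N$. ∎

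By Proposition 19 for $\varphi$ and $\varphi^{-1}$, the rule $I'=\{uf':f\in I,\ u\in S^\times\}$ is an isomorphism of ideal lattices. It extends $\varphi$ and preserves principal ideals and products. This proves Theorem 1(1).

### Recovery of the completion

**Cited Result 20** (Ojanguren–Sridharan [17]). *Consider free modules of finite rank at least three over two commutative rings. Suppose that a bijection between their free rank-one summands preserves the relation $p_1\subseteq p_2+p_3$ in both directions. Then it is induced by a bijection of modules that is semilinear for an isomorphism of the rings.*

Fix $N$. Choose $I=(x_1,x_2,x_3)\subseteq\mathfrak m^M$ of height three, with $M$ large. In any relation $\sum a_ix_i=0$ we have $\mathfrak c(R)a_i\subseteq\mathfrak m^M$, so $a_i\in\mathfrak m^N$. Thus $I/\mathfrak m^NI$ is free of rank three over $R/\mathfrak m^N$. The same holds for $I'$ over $S/\mathfrak n^N$.

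The lattice isomorphism matches the free rank-one summands, since these are the cyclic submodules not contained in the maximal ideal times the module. Cited Result 20 gives an isomorphism $\sigma_N:R/\mathfrak m^N\to S/\mathfrak n^N$. Apply both the lattice isomorphism and the semilinear map to
$$Rx_1+R(x_1+rx_2)=Rx_1+rRx_2.$$
This shows that $\sigma_N(r)$ and $r'$ generate the same ideal.

Choose $x,y\in R$ such that $x',y'$ is a regular sequence in $\mathfrak n^N$. For large $M$, their relations modulo $\mathfrak n^M$ have coefficients in $\mathfrak n^N$. By Lemma 5, the maps $\sigma_M$ eventually agree modulo $\mathfrak n^N$. Their limit is an isomorphism $\sigma:\widehat R\to\widehat S$ with $\sigma(f)\widehat S=f'\widehat S$ for all $f\in R$. In particular, $\sigma(P\widehat R)=P'\widehat S$.

Conversely, any isomorphism with the last property satisfies $\sigma(f)\widehat S=f'\widehat S$, by comparing divisors. Lemma 5 gives uniqueness. ∎

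## Appendix C. Mathematical Proof of Theorem 3

### Two lemmas on complete domains

**Lemma 21.** *Let $O$ be a complete local domain of dimension at least two in which every height-one prime is the radical of a principal ideal. Then exactly one prime of the normalization $\widetilde O$ lies over each height-one prime.*

*Proof.* Suppose that $Q_1\ne Q_2$ lie over $P$. Extend a real valuation of $O/P$, centered at the maximal ideal, to valuations $v_i$ of $\widetilde O/Q_i$. Choose $g\in Q_1\setminus Q_2$, and a nonunit $t\in O$ outside the finitely many non-normal height-one primes.

For large $N$, the element $g+t^N$ avoids all primes over these. So a power of it is a unit times an element of $O$, and $v_1(g+t^N)=v_2(g+t^N)$. The left side is unbounded in $N$, while the right side is eventually constant. ∎

**Lemma 22.** *Let $A\subseteq A_1$ be a local inclusion of complete normal local domains of the same dimension $d\ge2$, with $\mathfrak m_AA_1$ primary to the maximal ideal. Assume that $A$ has perfect residue field $k$, and that every element of $A_1$ has a power in $A_1^\times A$. Then $A_1$ is finite over $A$ and $A_1^q\subseteq A$. Here $q=1$ in characteristic zero, and $q$ is a power of $p$ in characteristic $p$.*

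*Proof.* Any two $A$-embeddings of $A_1$ in a normal local domain $T$ coincide, provided that parameters of $A$ remain parameters of $T$. Indeed, the two images of each element generate the same ideal, by the hypothesis and normality. So Lemma 5 applies to high powers of two parameters.

Since $k$ is perfect, there are compatible coefficient rings $W\subseteq W_1$. For suitable parameters $\mathbf x$ in $A$, the rings $A$ and $A_1$ are finite over $W[[\mathbf x]]$ and $W_1[[\mathbf x]]$. Let $k_1$ be the residue field of $A_1$. Let $W_2$ be $\overline{k_1}$ in equal characteristic, and its ring of Witt vectors in mixed characteristic. Embed $W_1$ in $W_2$ over $W$, and embed $A_1$ in an algebraic closure $\Omega$ of $\operatorname{Frac}W_2[[\mathbf x]]$.

Consider the automorphisms of $\Omega$ that act on $W_2[[\mathbf x]]$ through $\operatorname{Aut}(\overline{k_1}/k)$. Those fixing $A$ pointwise form a subgroup of finite index. For such an automorphism $\gamma$, both $A_1$ and $\gamma A_1$ lie in a finite normal extension of $W_2[[\mathbf x]]$. By the first paragraph, $\gamma$ fixes $A_1$ pointwise.

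So a subgroup of finite index in $\operatorname{Aut}(\overline{k_1}/k)$ fixes $k_1$. Hence $k_1/k$ is finite, and $A_1$ is finite over $A$. Applying the first paragraph in a normal closure shows that the extension of fraction fields is purely inseparable. The normality of $A$ finishes the proof. ∎

### Graphs and intersection numbers

Put $y=x_n$ and $\Lambda=V[[x_1,\dots,x_{n-1}]]$. This ring has dimension $n$, and we call its maximal ideal $\mathfrak a$. A *regular parameter* is an element of $\mathfrak a\setminus\mathfrak a^2$.

For a prime element $d\in\Lambda$, let $d'\in S$ be a prime element defining $V(d)'$. Extend this notation multiplicatively. For $a\in\mathfrak a$, let $F_a\in S$ be a prime element defining $V(y-a)'$. Let $O_a$ be the normalization of $S/F_aS$, and put $P_{a,d}=(y-a,d)R$.

Let $L=V(\mathfrak aR)$ be the $y$-axis, and put
$$\ell_a=\operatorname{length}S/(I(L')+F_aS),\qquad Y_a=F_a^{1/\ell_a}.$$
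Rational powers are formal, and units are ignored in them. Let $e(\,\cdot,\dots,\cdot\,)$ denote the multiplicity of a system of parameters of $S$. It is symmetric and additive in each entry, so it extends to such powers.

Fix $b\in\mathfrak a$. The height-one primes of $S/F_bS$ are the $P_{b,d}'$, and each is the radical of $(d')$. By Lemma 21, for $0\ne a\in\mathfrak a$ there are unique positive rational numbers $r_d(a)$ such that, on $O_b$,
$$Y_{b+a}=\rho(a):=\prod_{d\mid a}d'^{\,r_d(a)}.$$
Put $r_d(a)=0$ when $d\nmid a$.

**Lemma 23.** *Let $a,g_2,\dots,g_n$ be a system of parameters of $\Lambda$. Then $e(Y_b,\rho(a),g_2',\dots,g_n')$ depends only on $a$ modulo $(g_2,\dots,g_n)$. The same holds with $\rho(g_2)$ in place of $g_2'$.*

*Proof.* By symmetry and additivity, it suffices to change $a$ by a multiple of $g_2$, where $g_2=d$ is prime. This does not change $P=P_{b+a,d}$.

Multiplicities on $S/F_bS$ can be computed on $O_b$, so we may replace $\rho(a)$ by $Y_{b+a}$. The associativity formula expresses our number as
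$$\iota(a)\,e(Y_b,g_3',\dots,g_n';S/P'),\qquad \iota(a)=\frac{\operatorname{length}S_{P'}/(F_{b+a},d')}{\ell_{b+a}}.$$
Complete $d$ to a system of parameters $d,h_2,\dots,h_n$ of $\Lambda$. Computing $e(Y_{b+a},d',h_2',\dots,h_n')$ in two ways gives
$$\iota(a)\,e(h_2',\dots,h_n';S/P')=\operatorname{length}S_{I(L')}/(d',h_2',\dots,h_n').$$
So $\iota(a)$ depends only on $P$. ∎

### Linearity

**Proposition 24.** *For each base point $b$ and each prime element $d$, there is $\lambda_d>0$ such that $r_d(a)=\lambda_d\operatorname{ord}_d(a)$ for all $a$.*

*Proof.* Write $[f,h]=e(Y_b,f,h,g_3',\dots,g_n')$, with auxiliary elements $g_j$ specified below. They are absent when $n=2$.

First note that for a unit $u$, the number $r_d(ud)$ depends only on $u$ modulo $\mathfrak a$. This follows from Lemma 23, because $\mathfrak a$ is generated by elements prime to $d$.

*Step 1: powers of a parameter.* Let $t,x,g_3,\dots,g_n$ be a regular system of parameters, and let $u$ be a unit. By Lemma 23,
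$$[t',\rho(t^k-x)]=r_x(-x)[t',x'],\qquad [x',\rho(t^k-x)]=r_t(t^k)[t',x'].$$
Put $\gamma_k=r_t(t^k)/r_x(-x)$. Since $ut^Nx^M\equiv ut^{N+kM}$ modulo $t^k-x$, we obtain
$$r_t(ut^{N+kM})=r_t(ut^Nx^M)+\gamma_k\,r_x(ut^Nx^M)\qquad(N\ge0;\ k,M\ge1).\tag{2}$$

Let $\delta_k=r_t(ut^{k+1})-r_t(ut^k)$. Take differences in $k$ in (2), for $(N,M)=(0,1),(1,1),(0,2)$. The three sequences
$$\delta_k,\qquad\delta_{k+1},\qquad\delta_{2k}+\delta_{2k+1}$$
are positive multiples of $\gamma_{k+1}-\gamma_k$. The first two show that $\delta_k$ is geometric with positive ratio. The third then shows that it is constant. Thus $r_t(ut^N)$ is affine in $N$, with slope $\kappa(u)\ge0$. The slope vanishes exactly when $\gamma_k$ is constant.

*Step 2: the slope is positive.* By (2) with $N=0$, the sequence $r_t(t^k)$ is constant if and only if $r_x(x^M)$ is constant. This condition is therefore symmetric in $t$ and $x$, and unchanged when either is multiplied by a unit.

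Suppose that it holds. Then $r_t(u(vt)^k)$ is independent of $k$ for all units $u,v$. Hence $r_t(uvt)=r_t(uv^2t^2)=r_t(uv^2t)$. So $r_t(ut^k)$ is independent of both $u$ and $k$, and likewise for $x$.

Let $d$ be a prime that forms a system of parameters with each of $(t,g_3,\dots,g_n)$ and $(x,g_3,\dots,g_n)$. Modulo these ideals, $d$ is a unit times a power of $x$, respectively of $t$. By Lemma 23, the ratio $[d',x']/[d',t']$ is independent of $d$.

On $O_b$, the element $x'+t'^N$ is a product of rational powers of such $d'$. But its ratio is $N$, which is arbitrary. This contradiction proves $\kappa(u)>0$.

*Step 3: induction on prime factors.* We claim that for each $\alpha\ne0$, as $M\to\infty$,
$$r_t(t^M\alpha)=\kappa(\alpha)M+O(1)$$
for some $\kappa(\alpha)>0$, while the other exponents in $\rho(t^M\alpha)$ stay bounded. We use induction on the number of prime factors of $\alpha$ other than $t$. Steps 1 and 2 give the initial case.

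Let $a=d^s\alpha$, where $d$ is prime to $t\alpha$ and the claim holds for $\alpha$. Choose the $g_j$ so that they form a system of parameters with any two distinct prime factors of $ta$. Put $h_N=t^N-d$. Then
$$[d',\rho(h_N)]=r_t(t^N)[t',d'],\qquad [t',\rho(h_N)]=r_d(-d)[t',d'].$$
For any other prime $d_1\mid\alpha$ and large $N$, we have $h_N\equiv-u_Nd$ modulo $(d_1,g_3,\dots,g_n)$, with $u_N\in1+\mathfrak a$. So $[d_1',\rho(h_N)]$ is eventually constant.

Lemma 23 gives $[\rho(a),\rho(h_N)]=[\rho(t^{Ns}\alpha),\rho(h_N)]$. Dividing by $N$ and passing to the limit yields
$$\kappa(1)\,r_d(a)=s\,\kappa(\alpha)\,r_d(-d).\tag{3}$$
Apply (3) to $t^Ma$ and to each of its prime factors other than $t$. Their exponents are independent of $M$. Now fix a large $N$ and use
$$[\rho(t^Ma),\rho(h_N)]=[\rho(t^{M+Ns}\alpha),\rho(h_N)].$$
This proves the claim for $a$, with $\kappa(a)=\kappa(\alpha)$.

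For a unit $u$, both $d$ and $ud$ are prime, so $\kappa(u)=\kappa(ud)=\kappa(1)$. Thus $\kappa$ is constant, and (3) proves the proposition for $d$ prime to $t$. Exchanging $t$ and $x$ covers the remaining prime. ∎

### Continuity on a ball

**Proposition 25.** *There is a ball $U\subseteq\mathfrak a$ on which $\ell_a$ is constant. For each $b\in U$, the $F_a$ can be multiplied by units so that $F_a\to F_b$ as $a\to b$.*

*Proof.* Fix any $b$. For a regular system of parameters $g_1,\dots,g_n$ of $\Lambda$, let $C=V(y-b,g_2,\dots,g_n)$.

If $a$ vanishes on $C$, then $F_{b+a}$ vanishes on $C'$. Otherwise $a$ restricts to a unit times $g_1^M$ for some $M$. By Lemma 23 and Proposition 24, the length of $\mathcal O_{C'}/(F_{b+a})$ is then a fixed positive multiple of $M\ell_{b+a}$. Hence $F_{b+a}\to0$ on $C'$ as $a\to0$.

These curves are dense in $V(y-b)$. By Lemma 4,
$$F_{b+a}=G_aF_b+\eta_a,\qquad G_a\in S,\quad\eta_a\to0.$$
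Suppose that $\ell_{b+a}$ stays bounded along a sequence $a\to0$. Restricting to $L'$ shows that eventually $\ell_{b+a}\ge\ell_b$, with equality exactly when $G_a$ is a unit.

So the sets $\{a:\ell_a\le c\}$ are closed. By Baire's theorem, $\ell$ is bounded on a nonempty open set. The subset on which it attains its maximum there is open, and we take a ball $U$ inside it. ∎

For a prime $d\in\Lambda$, let $T_d$ be the normalization of $S/d'S$.

**Lemma 26.** *Let $a,c\in U$ be congruent modulo $d$. If only one prime of $T_d$ lies over $P_{a,d}'$, then $F_a/F_c\in T_d^\times$. For fixed $d$, this hypothesis fails for at most finitely many primes $P_{a,d}$. It never fails if $d$ is a regular parameter.*

*Proof.* The divisors of $F_a$ and $F_c$ on $T_d$ are multiples of the same prime. Hence $F_a^i/F_c^j$ is a unit for some $i,j>0$. Evaluating on a curve over $L'$ gives $i\ell_a=j\ell_c$, so $i=j$.

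The exceptions are non-normal points of codimension one, so there are finitely many. If $d$ is a regular parameter, then $R/dR$ is factorial, and Lemma 21 applies to $S/d'S$. ∎

### The homomorphism attached to a graph

**Proposition 27.** *Let $b\in U$, and normalize the $F_a$ as in Proposition 25. For $\alpha\in\Lambda$ and a regular parameter $t$, the limit*
$$\sigma_b(\alpha)=\lim_{N\to\infty}F_{b+t^N\alpha}/F_{b+t^N}$$
*exists in $O_b$ and is independent of $t$. It defines an injective ring homomorphism $\Lambda\to S/F_bS$, and $\sigma_b(d)$ vanishes exactly on $V(P_{b,d}')$.*

*Proof.* Translate so that $b=0$. For small $\varepsilon\ne0$, put $E(\varepsilon,\alpha)=F_{\varepsilon\alpha}/F_\varepsilon$ on $O_0$. This is zero if $\alpha=0$. Otherwise, by Proposition 24, its divisor is effective, independent of $\varepsilon$, and supported exactly on the $P_{0,d}'$ with $d\mid\alpha$.

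*Convergence.* Let $\varepsilon_N,\eta_N\to0$ be congruent modulo a regular parameter $d$ that divides no $\alpha\varepsilon_N$. By Lemma 26, the ratios $F_{\varepsilon_N}/F_{\eta_N}$ and $F_{\varepsilon_N\alpha}/F_{\eta_N\alpha}$ are units of $T_d$. They tend to $1$, since numerators and denominators all tend to $F_0\ne0$. Therefore
$$E(\varepsilon_N,\alpha)-E(\eta_N,\alpha)\to0\quad\text{modulo the prime of }O_0\text{ over }P_{0,d}'.\tag{4}$$
To compare the reductions of $T_d$ and $O_0$ here, embed them in one finite domain extension of $S/P_{0,d}'$.

Now let $\varepsilon_N,\eta_N\in t^N\Lambda$ be any nonzero elements whose prime factors lie in a fixed finite set. Extend $t$ to part $t,x$ of a regular system of parameters. Given $M$, choose coprime products $z_1,z_2$ of primes $x-t^j$, outside that set and not dividing $\alpha$. Take enough factors that Lemma 4 applies at level $M$ to the factors of each $z_i$.

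A power of $t$ lies in $(z_1,z_2)$. So for large $N$ there are $\zeta_N\in t\Lambda$, tending to zero, with
$$\zeta_N\equiv\varepsilon_N\pmod{z_1},\qquad\zeta_N\equiv\eta_N\pmod{z_2}.\tag{5}$$
By (4), applied twice, $E(\varepsilon_N,\alpha)-E(\eta_N,\alpha)$ eventually lies in the $M$-th power of the maximal ideal.

Comparing $t^N$ with $t^{N+1}$ proves convergence, and all the sequences just considered have the same limit $\sigma(\alpha)$. The sequence $(tt_1)^N$ shows independence of $t$. The limit has the same divisor as the terms. The identity
$$E(\varepsilon,\alpha\beta)=E(\varepsilon\beta,\alpha)E(\varepsilon,\beta)$$
shows that $\sigma$ is multiplicative.

*Additivity.* Choose $t$ so that $S$ and $S/F_0S$ are regular at $P'=P_{0,t}'$. Put $\varepsilon=t^N$. For small $c\in t\Lambda$ we have $F_c\in P'\setminus P'^{(2)}$, because $F_c$ is close to $F_0$. So $S/F_cS$ is a discrete valuation ring at $P'$.

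The ideal $(F_c,F_{c+\varepsilon})$ is $P'$-primary, since $S$ is Cohen–Macaulay. Proposition 24 at the base point $c$ therefore gives
$$F_{c+\varepsilon\alpha}=AF_c+GF_{c+\varepsilon},\qquad A,G\in S.\tag{6}$$
As $N\to\infty$ and $c\to0$, all three $F$'s tend to $F_0$. Hence $A+G\to1$.

Suppose that two such sequences $c,\tilde c$ are congruent modulo a regular parameter $d$ prime to $t$. Comparing their equations (6) by Lemma 26 gives
$$(uG-\tilde u\widetilde G)F_{c+\varepsilon}\in F_cT_d,$$
with units $u,\tilde u\to1$. The elements $F_c$ and $F_{c+\varepsilon}$ have no common component on $T_d$. So $uG-\tilde u\widetilde G\in F_cT_d$, and $G-\widetilde G\to0$ modulo $P_{0,d}'$.

Join the sequences $c=0$ and $c=-t^N$ as in (5), and apply Lemma 4 in $S/F_0S$. The difference of their coefficients $G$ tends to zero there.

For $c=0$, the coefficient $G$ restricts to $E(\varepsilon,\alpha)$. In particular, $\sigma(\alpha)\in S/F_0S$. For $c=-\varepsilon$, the coefficient $A$ restricts to $E(-\varepsilon,1-\alpha)$. Hence
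$$\sigma(1-\alpha)=1-\sigma(\alpha).$$

By multiplicativity, $\sigma(u-\alpha)=\sigma(u)-\sigma(\alpha)$ for every unit $u$. Comparing $u-1$ with $1-u$, for $u\ne1$, gives $\sigma(-1)=-1$. Thus $\sigma(u+\alpha)=\sigma(u)+\sigma(\alpha)$. Units generate $\Lambda$ additively, so $\sigma$ is a ring homomorphism. ∎

**Lemma 28.** *If $b,c\in U$ and $d\mid b-c$, then $\sigma_b$ and $\sigma_c$ agree modulo $P_{b,d}'$.*

*Proof.* Both vanish there on multiples of $d$. Let $d\nmid\alpha$, choose $t$ prime to $d$, and put $\varepsilon=t^N$. For large $N$, Lemma 26 gives units $u_N,v_N\in T_d$ with
$$F_{b+\varepsilon}=u_NF_{c+\varepsilon},\qquad F_{b+\varepsilon\alpha}=v_NF_{c+\varepsilon\alpha}.$$
Use the normalization at $b$ on the left and at $c$ on the right. Both $u_NF_c$ and $v_NF_c$ tend to $F_b$, so $v_N/u_N\to1$. Reduce modulo a prime over $P_{b,d}'$ and take limits of the ratios. ∎

### Interpolation and conclusion

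Lemma 22 applies to $\sigma_b:\Lambda\to O_b$, so $O_b^{q_b}\subseteq\sigma_b(\Lambda)$ for some $q_b$. By Baire's theorem, one value $q$ works for a nonmeager set of $b\in U$.

The squarefree elements of $\mathfrak a^2$ contain a dense open set, namely those $f$ prime to $\partial f/\partial x_1$. This condition is open because being part of a system of parameters is open. For density, let $\pi$ be a uniformizer of $V$ and make three small perturbations:

1. Add a high power of $x_1$ to ensure $\pi\nmid f$.
2. Add $\pi^Nx_1$ to ensure $\partial f/\partial x_1\ne0$.
3. Add a high power of $\pi$ to avoid the prime factors of this derivative.

We can therefore choose $b_1,b_2,\dots$ inductively in the nonmeager set, so that the differences $b_i-b_j$ for $i<j$ are squarefree and pairwise coprime.

For $s\in S$, put $s_i=\sigma_{b_i}^{-1}(s^q)\in\Lambda$. By Lemma 28, $b_i-b_j$ divides $s_i-s_j$. Let $p_N(y)$ be the polynomial of degree less than $N$ with $p_N(b_i)=s_i$ for $i\le N$.

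Its coefficients lie in $\Lambda$. Indeed, a height-one prime contains at most one of the differences, and Newton's interpolation formula starting with that pair is integral at this prime. The polynomial $p_{N+1}-p_N$ is a multiple of $\prod_{i\le N}(y-b_i)\in\mathfrak m^N$. So the $p_N$ converge to some $\tau(s)\in R$.

This is the unique element of $R$ with $\tau(s)|_{y=b_i}=s_i$ for all $i$. Hence $\tau$ is a ring homomorphism. It is injective, and $\tau^{-1}(P)=P'$ for $P=(y-b_i)$ and for $P=P_{b_i,d}$.

Any other prime divisor $Z$ contains infinitely many of the points $P_{b_i,d}$, because no three of our graphs share one. These points are dense in $Z$, so $\tau^{-1}I(Z)=I(Z')$. It follows that $V(\tau(F))=\varphi^{-1}V(F)$ for every prime element $F\in S$. Thus $\tau$ induces $\varphi$.

The residue field of $S$ lies between those of $\Lambda$ and $O_b$. These are equal, since the first is perfect and the extension is purely inseparable. Lemma 22 therefore applies to $\tau$, and gives finiteness and both stated descriptions of $\tau$.

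Finally, two isomorphisms inducing $\varphi$ send each element to generators of the same ideal. They coincide by Lemma 5. ∎

## Appendix D. Mathematical Proof of Corollary 2

Both completeness properties are expressed through sums, intersections and powers of ideals. So they are preserved by the lattice isomorphism of Theorem 1. With Chevalley's lemma, this shows that an admissible ring having the spectrum of a complete admissible ring is quasi-complete.

Conversely, let $R$ be quasi-complete. We recall the standard argument that every ideal $\mathfrak b\subseteq\widehat R$ is extended. The ideals $A_n=(\mathfrak b+\mathfrak m^n\widehat R)\cap R$ decrease to $\mathfrak b\cap R$, and $\mathfrak b\subseteq A_n\widehat R$. Hence $\mathfrak b\subseteq(\mathfrak b\cap R)\widehat R+\mathfrak m^k\widehat R$ for all $k$. So $\mathfrak b$ is extended, and $\operatorname{Spec}R\cong\operatorname{Spec}\widehat R$.

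The example is of the kind constructed in [16]. We include a short construction by Heitmann's method.

**Cited Result 29** (Heitmann [8, Proposition 1]). *Let $R$ be a quasi-local subring dominated by a complete local ring $T$. Suppose that $R\to T/\mathfrak m_T^2$ is surjective and that $IT\cap R=I$ for every finitely generated ideal $I$. Then $R$ is Noetherian and $\widehat R=T$.*

Let $T=\mathbb C[[x,y,z]]$, which has transcendence degree $2^{\aleph_0}$ over $\mathbb C$. List all nonzero elements of $T$, and all relations $c=\sum a_if_i$ in $T$ with $a_1\ne0$. Use a list of length $2^{\aleph_0}$ in which every item occurs cofinally often. Starting from $\mathbb C$, enlarge a subfield $K\subseteq\operatorname{Frac}T$ as follows, taking unions at limit stages.

- For an element $f$, adjoin $uf$, where the unit $u$ is transcendental over $K(x,f)$.
- For a relation with $c,a_i\in K$, adjoin $f_i+a_1u_i$ for $i\ge2$, where the $u_i\in T$ are algebraically independent over $K(x,f_1,f_2,\dots)$. The new field then also contains $f_1-\sum_{i\ge2}a_iu_i$.

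Each step adds finitely many generators, so these choices are always possible. The element $x$ stays transcendental over $K$.

For the final field, $R=T\cap K$ satisfies Cited Result 29, and every ideal of $T$ is extended from $R$. So $R$ is regular and $\operatorname{Spec}R\cong\operatorname{Spec}T$. Its formal fibers are fields of characteristic zero, so it is excellent. It is not complete, because $x\notin R$. ∎
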